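# A short regret analysis for concurrent bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the MEGA algorithm of Avner and Mannor, with which an unknown number of users share a stochastic multi-armed bandit without communicating. Its known regret guarantee is $O(t^{1-\beta/2}+t^\beta+\log t)$, where $\beta$ controls how long a user avoids an arm after losing it. We give a short, self-contained proof of this guarantee, based on a union bound and a deterministic argument. The proof covers every number of users and every $\beta\in(0,1)$, and it yields the sharper rate $O(t^{1-\beta}\log t)$.

## 1 Introduction

This paper gives a new proof of the main theorem of Avner and Mannor [3]. We first recall the problem and the theorem, and then compare our argument with earlier ones.

### 1.1 Cognitive radio networks

Unlicensed users of a cognitive radio network must find good channels on their own. They exchange no messages and do not know how many of them there are. When two of them transmit on the same channel, both transmissions fail.

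### 1.2 Multi-armed bandits

A lone user who chooses among channels of unknown quality faces a multi-armed bandit. A classical solution is the $\epsilon$-greedy rule [2]. It plays the empirically best arm, except for random exploration with probability of order $1/t$ in round $t$.

### 1.3 Multiple users on one bandit

Several greedy users would all crowd onto the best arm. MEGA therefore makes a user who loses a contest for an arm avoid it for a random period of order $t^\beta$. For $N$ users and $K\ge N$ arms, Theorem 1 of [3] bounds the expected regret at every time $t>\max(m,T)$ by

$$
C_1N^2K\,t^{1-\beta/2}+NKT+NKC_3\,t^\beta+Nm+Nm\log t. \tag{1}
$$

Here $T$ is the length of a learning period, $m/t$ is the exploration probability, and $C_1,C_3$ are constants produced by the proof. The best rate obtainable from (1) is $t^{2/3}$.

### 1.4 Related work

The only earlier proof of (1) that we know of is the original one. It bounds the losses from collisions, unavailable arms and exploration separately, reducing the first two to a pair of users on one arm. The unavailability bound is the long part. It estimates the probabilities of the ways in which a contest can end, and then applies a concentration argument over a partition of time. Its last step assumes $\beta>2/3$.

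Later work obtains smaller regret with different algorithms, such as Musical Chairs [8] and trekking [5]; see the survey [4]. Those results do not bound the regret of MEGA.

Several ideas used below have precedents. That a long-standing occupant rarely loses a contest is central to [3]. Users climbing into vacant arms appear in Section 4 of [3] and in [5]. Guarding an event by an interval in which no other event occurs goes back to the analysis of ALOHA [1]. Liu, Ruan, Mania and Jordan [7] study a different algorithm, for matching markets, by tracing a bad round back to the rounds just before it and by using random delays to separate the players' moves.

### 1.5 Contribution

We bound directly the probability that a given round incurs any regret. A user who has an arm to herself leaves it only if she explores or one of her waiting periods ends. With high probability, these events are far apart in the recent past. The users then disturb the system one at a time, nobody is displaced, and the best arms fill up in order. This single argument replaces the three regret estimates of [3].

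Section 2 fixes the model, Section 3 contains the algorithm and the analysis, and Section 4 concludes. The proofs of Lemmas 2–4 are in the supplementary material.

## 2 Framework

There are $K\ge2$ arms and $N\le K$ users. Rewards lie in $[0,1]$ and have means $\mu_1\ge\dots\ge\mu_K$, in an order unknown to the users. Arms $1,\dots,N$ are the *top arms*.

Users who play the same arm observe a collision and receive nothing. A user who is alone on an arm receives an independent reward from it. As is standard, we draw the rewards in advance: a *reward table* lists, for each user and arm, the i.i.d. rewards of her successive collision-free plays.

Let $S(u)$ be the set of arms played by exactly one user in round $u$, and put

$$
R(t)=\sum_{u=1}^t\Big(\sum_{k=1}^N\mu_k-\sum_{k\in S(u)}\mu_k\Big).
$$

The expectation of $R(t)$ is the expected regret defined in [3]. Each round contributes between $0$ and $N$.

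We work under the three conventions on which the analysis in Section 3.2 of [3] rests.

1. **Separation.** For some $\epsilon\in(0,1]$, we have $\mu_k-\mu_{k+1}\ge\epsilon$ for all $k\le\min(N,K-1)$. This is implicit in Definition 1 and Lemma 1 of [3], where accuracy $\epsilon$ identifies and orders the top arms.

2. **Learning period.** Given $\delta\in(0,1)$, the users sample uniformly and independently during the first
$$
T=\left\lceil\frac{8NK^N}{\epsilon^2\prod_{i=1}^{N-1}(K-i)}\log\frac{2K}{\delta}\right\rceil
$$
rounds, and $m\ge T$. The proof of Lemma 1 in [3] likewise switches off collision avoidance during this period, and it takes $m=T$.

3. **Successful learning.** Expected regret is taken conditionally on an event, of probability at least $1-\delta$, on which all users rank the top arms correctly after round $T$. In [3], correct ranking is assumed from the end of Lemma 1 onward. The guarantees of [5, 8] have the same conditional form. We also derive an unconditional bound after Theorem 1.

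## 3 Fixed number of users

### 3.1 The MEGA algorithm

The parameters are $p_0,\alpha,\beta\in(0,1)$ and $c,d>0$. The last two enter only through $m=cK^2/(d^2(K-1))$. Each user keeps the empirical means of her collision-free samples, a set of arms *available* to her, and a persistence probability $p$. In round $t>T$ she acts as follows.

1. If she collided on arm $k$ in round $t-1$, then with probability $p$ she *persists*: she plays $k$ again and skips step 2. With probability $1-p$ she *gives up*: she draws $x$ uniformly from $[t,t+t^\beta]$, and $k$ becomes unavailable to her until it returns in round $\lceil x\rceil$.
2. With probability $\min(1,m/t)$ she *explores*, playing a uniformly random available arm. Otherwise she plays an available arm of highest empirical mean. If no arm is available, she is silent.

A *stay* is a maximal run of consecutive rounds that a user spends on one arm. She begins each stay with $p=p_0$ and replaces $p$ by $\alpha p+1-\alpha$ after each collision-free round. After $j$ collision-free rounds of the stay,

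$$
p=1-(1-p_0)\alpha^j. \tag{2}
$$

### 3.2 Analysis of the MEGA algorithm

We deal with learning first, so that the rewards play no further role.

**Lemma 1.** *There is an event $G$ with $\mathbb P[G]\ge1-\delta$, determined by the reward table and the first $T$ rounds, on which every user's empirical means satisfy*
$$\hat\mu_1>\dots>\hat\mu_N>\hat\mu_k\qquad\text{for all }k>N$$
*in every round after $T$.*

*Proof.* Fix a user and an arm $k$, and let $\bar X_j$ be the average of the first $j$ corresponding table entries. Her number $J$ of collision-free plays of $k$ in the learning period is independent of the table. It is binomial with parameters $T$ and $\theta=(K-1)^{N-1}/K^N$, and $\theta T\ge8N\epsilon^{-2}\log(2K/\delta)$.

Say that the pair *fails* if $J=0$, or if $|\bar X_j-\mu_k|\ge\epsilon/2$ for some $j\ge J$. Hoeffding's lemma [6] states that $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. Hence the two sequences
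$$\exp\big(\pm2\epsilon j(\bar X_j-\mu_k)-j\epsilon^2/2\big)$$
are supermartingales starting at $1$. On failure, one of them reaches $e^{J\epsilon^2/2}$.

By Ville's inequality [9], a nonnegative supermartingale starting at $1$ ever reaches $a>0$ with probability at most $1/a$. Conditioning on $J$, we bound the failure probability by

$$
2\,\mathbb E e^{-J\epsilon^2/2}\le2\exp\big(-\theta T(1-e^{-\epsilon^2/2})\big)\le2e^{-\theta T\epsilon^2/4}\le2\Big(\frac{\delta}{2K}\Big)^{2N}\le\frac{\delta}{NK}.
$$

Let $G$ be the event that none of the $NK$ pairs fails. The separation of the means gives the stated order. ∎

For Lemmas 2–4, fix any realization in $G$ of the reward table and the first $T$ rounds. The users' later random draws are independent of it. A greedy user now plays her best available top arm whenever she has one.

Fix also a round $t$ with $t^{1-\beta}\ge2m$, and set

$$
\gamma=\max(p_0,\alpha),\qquad H=N(K+1),\qquad \ell=\left\lceil\frac{2\log t}{1-\gamma}\right\rceil,
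$$
$$
L=H(\ell+2),\qquad w=\lceil t^\beta\rceil,\qquad s=t-5Nw.
$$

We examine only the *window* $[s,t]$, and assume nothing about the users' positions at its start. Since $m\ge T\ge20N$ and $t\ge2mt^\beta\ge mw$, we have $s\ge t/2>T$.

Give each user $K+1$ *clocks*, making $H$ in all.

- Her clock for arm $k$ is set when she gives up $k$, and *rings* in the round in which $k$ returns. If set by round $t$, it rings within $w$ rounds.
- Her exploration clock is set in round $s$ and again whenever it rings. It rings in the next round in which her coin in step 2 says "explore". We toss this coin in every round, whether or not it is used.

We regard a ring time as drawn when the clock is set. After round $s$, a user can explore or regain an arm only when one of her own clocks rings.

**Definition 1.** A user is *firm* once her current stay contains $\ell$ collision-free rounds. The window is *regular* if both of the following hold:

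- **(a)** Within the window, no firm user gives up, and no user persists with $p=p_0$ in $\ell$ consecutive rounds.
- **(b)** Any two rings in $[s+w,t]$ are more than $L$ rounds apart, and no clock rings in $[t-L,t]$.

The next lemma is the only remaining probabilistic step.

**Lemma 2.** *The window fails to be regular with probability at most $660NH^2L\,t^{-\beta}$.*

We next describe the state that the users reach when no clock rings for a while.

**Definition 2.** A user's *rank* in a round is the index of the best top arm available to her when she plays, or $N+1$ if there is none. A round is *settled* if every user of rank $k\le N$ plays arm $k$ alone and is firm. We then say that she *holds* $k$.

**Lemma 3.** *Suppose that (a) holds and $s+L\le u\le t$. If no clock rings in $(u-L,u]$, then round $u$ is settled.*

A settled round may leave top arms vacant. Isolated rings fill these vacancies without making any user worse off.

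**Lemma 4.** *If the window is regular and $L\le w$, then each top arm is played by exactly one user in round $t$.*

Summing over rounds gives the regret bound.

**Theorem 1.** *Let $N\le K$ users run MEGA in the framework of Section 2, with any $p_0,\alpha,\beta\in(0,1)$. For every $t\ge1$,*

$$
\mathbb E[R(t)\mid G]\le N\min\big\{t,(2m)^{1/(1-\beta)}\big\}+C\,t^{1-\beta}\log t,
\qquad C=\frac{2000N^5(K+1)^3}{(1-\beta)(1-\gamma)}. \tag{3}
$$

*Consequently, for every $C_1>0$ there is a constant $C_3$ such that (1) bounds $\mathbb E[R(t)\mid G]$ for all $t$. In particular, the regret is $O(t^{1-\beta/2}+t^\beta+\log t)$.*

*Proof.* Consider a round $t$ with $t^{1-\beta}\ge2m$. By Lemmas 2 and 4, it incurs regret with conditional probability at most $660NH^2Lt^{-\beta}$. This also holds when $L>w$, since the bound then exceeds $1$. As $t\ge40$, we have $\ell+2\le3\log t/(1-\gamma)$. The conditional expected regret of the round is therefore at most
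$$\frac{2000N^2H^3}{1-\gamma}\,t^{-\beta}\log t.$$
Every earlier round costs at most $N$. Summing, with $\sum_{u\le t}u^{-\beta}\le t^{1-\beta}/(1-\beta)$, proves (3).

The first term of (3) is at most $2Nmt^\beta$, because $\min(a,b)\le a^\beta b^{1-\beta}$. The second is $o(t^{1-\beta/2})$, so it is at most $C_1N^2Kt^{1-\beta/2}+D$ for some constant $D\ge0$. Take $C_3=(2Nm+D)/(NK)$. ∎

Since (3) is $O(t^{1-\beta}\log t)$, it falls below (1) for large $t$ whatever positive values $C_1$ and $C_3$ have. At $\beta=2/3$, it improves $t^{2/3}$ to $t^{1/3}\log t$.

Removing the conditioning adds at most $N\delta t$ to (3). For a known horizon $t$, choosing $\delta=1/t$ and $m=T=O(\log t)$ thus gives the unconditional bound $\mathbb E[R(t)]=O(t^{1-\beta}\log t)$.

## 4 Conclusion

The regret guarantee for MEGA follows from the fact that its clocks rarely ring close together. We have favored a short argument over small constants. Our $C_3$ differs from the value given in [3] for $\beta>2/3$, and (3) carries higher powers of $N$ and $K$ than (1), so we claim no numerical improvement for small $t$. As in [3], the analysis does not address recovery from a failed learning period, or learning while collision avoidance is active.

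## A Supplementary material: proofs

### A.1 Proof of Lemma 2

By (2), a firm user gives up in a given round with probability at most $\alpha^\ell$. From a given round on, a user persists $\ell$ times in a row with $p=p_0$ with probability at most $p_0^\ell$. Since $\gamma^\ell\le t^{-2}$, condition (a) fails with probability at most $2N/t$.

For (b), put $q=2t^{-\beta}$. When a clock is set in a round $u\in[s,t]$, each possible ring time has probability at most $q$, conditionally on everything drawn before. Indeed, this probability is at most $u^{-\beta}\le q$ for an arm clock, and at most $m/u\le2m/t\le q$ for an exploration clock. Settings made in the same round are taken in a fixed order.

Call a setting *long* if the clock runs for more than $1/(2q)$ rounds. Each setting is long with conditional probability at least $1/2$. A clock is not set again before it rings, so it has at most $2q\cdot5Nw+1\le41N$ long settings in the window. The expected number of settings in the window, over all clocks, is therefore at most $82NH$.

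Call a setting *bad* if its ring time is within $L$ of the current round, of $t$, or of the ring time of another running clock. These conditions single out at most $(H+1)(2L+1)\le4HL$ values, all known before the draw. The probability that the window contains a bad setting is thus at most

$$
82NH\cdot4HL\cdot q=656NH^2L\,t^{-\beta}.
$$

Suppose that no setting is bad. Every ring in $[s+w,t]$ comes from a setting in the window, so none lies in $[t-L,t]$. Given two such rings, consider the moment at which the later of their two settings was made. The other ring was either pending or had already occurred. In both cases, the new ring time is more than $L$ away from it. Hence (b) holds.

Adding the two failure probabilities proves the lemma. ∎

### A.2 Proof of Lemma 3

No arm returns during $(u-L,u]$, so each user gives up each arm at most once in this interval. There are thus at most $NK<H$ give-ups. Cut the interval into $H$ blocks of $\ell+2$ rounds, and choose a block $x,\dots,x+\ell+1$ in which nobody gives up.

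Suppose that a collision occurs in a round $y\in\{x,x+1\}$. A participant whose stay began last has never been alone during that stay, so she has $p=p_0$. Since nobody gives up, all participants persist and collide again in rounds $y+1,\dots,y+\ell$. This contradicts (a), so rounds $x$ and $x+1$ are collision-free.

It follows that nobody persists in round $x+1$, and nobody explores because no clock rings. Each user of rank $k\le N$ therefore plays $k$, and does so alone. She then neither loses nor regains an arm, so she plays $k$ in the next round as well. Users of rank $N+1$ regain nothing and stay off the top arms.

By induction, play on the top arms is unchanged from round $x+1$ through round $u$. This is more than $\ell$ rounds, so their occupants are firm in round $u$. ∎

### A.3 Proof of Lemma 4

Call a round $u\in[s+2w,t]$ *quiet* if no clock rings in $(u-L,u]$. Quiet rounds are settled by Lemma 3. By (b), round $t$ is quiet, and if a clock rings at $v\in(s+2w,t]$, then $v-1$ and $v+L$ are consecutive quiet rounds. In particular, for consecutive quiet rounds $u<u'$, the interval $(u,u']$ contains at most one ring.

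**The effect of one ring.** Let $u<u'$ be consecutive quiet rounds. Let $n$ be the user whose clock rings in $(u,u']$, or any user if no clock rings. The other users neither explore nor regain arms in this interval. Those who hold an arm at $u$ are firm, so by (a) they never give up, and they play that arm throughout $[u,u']$. The rest have no top arm available throughout $[u,u']$.

Consequently, if no other user holds a given top arm at $u$, then $n$ cannot collide on it during $[u,u']$, and so cannot give it up. This applies to her own arm and to every vacant top arm. We obtain two facts:

1. No user's rank at $u'$ exceeds her rank at $u$.
2. If the ring returns to $n$ a top arm $k$ that nobody holds at $u$, then her rank at $u'$ is at most $k$.

In a settled round, ranks that are at most $N$ are distinct. By fact 1, once arms $1,\dots,k$ are all held in a quiet round, the same $k$ users hold them in every later quiet round.

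**Filling the top arms.** We show by induction on $k=0,\dots,N$ that arms $1,\dots,k$ are all held in some quiet round $u_k\le s+(2k+3)w$.

For $k=0$ we only need a quiet round. If a clock rings in $(s+2w,s+3w]$, take the round before that ring. Otherwise take $s+3w$.

Now let $1\le k\le N$. If arm $k$ is held at $u_{k-1}$, take $u_k=u_{k-1}$. Otherwise, choose a user $n$ who holds none of the arms $1,\dots,k-1$ in that round. Her rank exceeds $k$, so arm $k$ is unavailable to her. Her clock for it rings at some $v\in(u_{k-1},u_{k-1}+w]$, and $v\le t$.

If arm $k$ is held in the quiet round $v-1$, take $u_k=v-1$. If not, fact 2 shows that $n$ has rank at most $k$ in the quiet round $v+L$. Arms $1,\dots,k-1$ are still held by other users, so she holds $k$. Take $u_k=v+L\le u_{k-1}+2w$.

Finally, $u_N\le s+5Nw=t$ and $t$ is quiet. Hence every top arm is held in round $t$. ∎
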